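# CROSSED NORMALIZATION: A CLASSIFICATION OF UNBIASED SINGLE-BUFFER OPTIMIZERS WITH CONSTANT MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lova, AdamS, Lion, SIGNUM and Muon compute each step from one momentum buffer $m$ and the new gradient $g$. We determine all time-invariant rules of this kind that are *unbiased*, meaning that the mean step vanishes under every centered i.i.d. noise with a bounded, rapidly decaying density. The result holds in every dimension and for every constant momentum factor in $(0,1)$, and the rule need only be integrable against a polynomial weight. An unbiased rule equals $A(m)g+B(g)m$, plus a telescoping term, plus a polynomial of degree at most eight. For coordinate-wise rules there are exactly two exceptional polynomials, of degrees five and seven. Every biased rule, including the five above, has an error floor on a smooth convex problem with nearly Gaussian noise, for all vanishing, non-summable learning rates.

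The classification gives a sharp threshold for removing the stabilizer $\epsilon$. On a block of $d$ coordinates, an unbiased, scale-invariant, non-telescoping rule with a finite $p$-th moment ($p\ge1$) exists if and only if $p<d$. Single coordinates are therefore excluded, while pairs suffice. For bounded, Lipschitz stochastic gradients with bounded densities, we give an $\epsilon$-free single-buffer optimizer with constant momentum whose average squared gradient norm is $\mathcal O(T^{-1/2})$ on blocks of three coordinates and $\mathcal O(T^{-1/2}\ln^{3/2}T)$ on pairs.

## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) stores two numbers per parameter, and many recent optimizers try to keep its adaptivity with one. Without weight decay, they take the form

$$m_t=\beta m_{t-1}+\alpha g_t,\qquad \theta_t=\theta_{t-1}-\eta_t\,\phi(m_{t-1},g_t),\qquad m_0=0. \tag{1}$$

Here $g_t$ is a stochastic gradient at $\theta_{t-1}$, $\beta=\beta_1\in(0,1)$ is the momentum factor, and $\alpha=1-\beta$. We call $\phi$ the *rule*. SIGNUM (Bernstein et al., 2018), Lion (Chen et al., 2023), Muon (Jordan et al., 2024) and AdamS (Zhang et al., 2025a) are examples. So is Lova (Anonymous, 2027), the starting point of this work, which applies to each coordinate

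$$\phi(m,g)=\frac{m^+}{\sqrt{\beta_2(m^+)^2+(1-\beta_2)(g-m^+)^2}+\epsilon},\qquad m^+=\beta m+\alpha g .$$

Lova aims at four properties: one buffer, coordinate-wise adaptivity, no reliance on $\epsilon$, and convergence without symmetric noise. Its nonconvex guarantee takes $\beta\to1$, as does that of AdamS, whereas it is run with $\beta=0.9$. This leaves open whether any memoryless denominator, or any rule at all, has these properties when $\beta$ is constant.

At a stationary point the gradients are pure noise, so the mean step must vanish there. Since $m_{t-1}$ and $g_t$ are then independent and centered, either one may be multiplied by a function of the other. A difference $h(m_t)-h(m_{t-1})$ may also be added. We prove that, up to a finite-dimensional space, nothing else works. Our contributions are the following.

- We classify the unbiased time-invariant rules for every dimension and every $\beta\in(0,1)$ (Theorem 3.3). Under a mild integrability assumption, the rule may be discontinuous, unbounded or matrix-based.
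- We show that every other rule has an error floor, even under nearly Gaussian i.i.d. noise. Unbiased rules with a positive gain and no polynomial term converge (Theorem 4.1).
- We find the exact block size at which $\epsilon$ can be removed (Theorem 3.7). No coordinate-wise scale-invariant rule with integrable steps converges under all the noises we consider (Corollary 4.2). Blocks of two or more coordinates admit one, and it attains the rate of SGD, up to a logarithmic factor for pairs, when stochastic gradients are bounded and Lipschitz and have bounded densities (Theorem 4.4).

Section 2 discusses earlier work. Section 3 gives the classification and the algorithm, Section 4 derives the consequences for convergence, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED WORKS

**Connection to convergence with constant momentum.** Reddi et al. (2018) used rare large gradients to show that Adam can fail, and we borrow that device in Corollary 3.5. Counterexamples are also known for sign descent (Karimireddy et al., 2019), normalized SGD (Yang et al., 2023), and Muon-type methods with fixed momentum (due to Do, Dereich and Jentzen; see Li & Tan, 2026, Lemma C.7). These results concern particular update formulas, whereas we quantify over the formula.

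Known repairs let the momentum factor tend to one (Cutkosky & Mehta, 2020), delay the denominator (Zhou et al., 2019; Taniguchi et al., 2024), or normalize by an independent mini-batch (Yang et al., 2024). The idea of decorrelating numerator and denominator belongs to these works. Our main result is its converse for single-buffer rules. Sharing a denominator within a block is also established practice (Zhang et al., 2025b).

**Connection to unbiased estimation.** Hoeffding (1977) characterized the symmetric functions of a finite i.i.d. sample that have mean zero under all laws with prescribed moments. This is the closest mathematical precedent. It constrains only the symmetrization of a statistic, while a rule in (1) depends on infinitely many gradients with unequal weights. The difference matters: at $\beta=0$, every antisymmetric function of $(m,g)$ is unbiased, and our classification is false. The algebraic step of our proof involves generalized power sums of the kind studied by Etingof & Rains (2016), but does not use their results.

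## 3 METHODOLOGY

Let $d$ be the number of coordinates that the rule couples. Thus $d=1$ for a coordinate-wise optimizer, and $d$ is the number of matrix entries for Muon. For $1\le p<\infty$, let $\mathcal L^p$ consist of the Borel functions for which

$$\|\phi\|_{p,N}^p=\int\|\phi(x)\|^p(1+\|x\|)^{-N}dx$$

is finite for some $N$.

**Assumption 3.1** (Integrable rule). The rule $\phi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ does not depend on $t$ and belongs to $\mathcal L^1$.

**Assumption 3.2** (Regular noise). The noise is i.i.d., centered and *regular*: for every $N$, its density is at most $C_N(1+\|x\|)^{-N}$.

Assumption 3.1 allows every measurable rule of polynomial growth, as well as integrable singularities. Given i.i.d. copies $\xi_0,\xi_1,\dots$ of a random vector $\xi$, define the *stationary pair* and the *mean step* by

$$(m,g)=\Big(\alpha\sum_{j\ge1}\beta^{j-1}\xi_j,\ \xi_0\Big),\qquad \Phi_\phi(\xi)=\mathbb E\,\phi(m,g).$$

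The rule is *unbiased* if $\Phi_\phi(\xi)=0$ for every centered regular $\xi$. It is *telescoping* if $\phi=h(m^+)-h(m)$ almost everywhere for some $h\in\mathcal L^1$. Throughout, $Z$ denotes a standard Gaussian vector, and the summands of a noise are independent.

### 3.1 CLASSIFICATION OF UNBIASED RULES

For $d=1$, put $e_k=\beta^k/(1-\beta^k)$ and

$$r_{ij}=(1-\beta^i)(m/\alpha)^ig^j-(1-\beta^j)(m/\alpha)^jg^i,$$

$$q_5=r_{23},\qquad q_7=3e_2\,r_{25}-5(e_2+e_3)\,r_{34}.$$

**Theorem 3.3** (Classification). *Let $\beta\in(0,1)$, $d\ge1$, $1\le p<\infty$ and $\phi\in\mathcal L^p$.*

*(a) The rule is unbiased if and only if, almost everywhere,*

$$\phi(m,g)=A(m)\,g+B(g)\,m+h(m^+)-h(m)+q(m,g), \tag{2}$$

*where $A,B\in\mathcal L^p$ are matrix-valued, $h\in\mathcal L^p$, and $q$ is an unbiased polynomial of degree at most eight.*

*(b) If $d=1$, one can take $q=\lambda_5q_5+\lambda_7q_7$. Both polynomials are unbiased, and the coefficients $\lambda_5,\lambda_7$ are determined by $\phi$.*

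*(c) If $\phi$ is not of the form (2), there is a bounded centered $X$ such that, for every bounded centered $Y$,*

$$\Phi_\phi(rX+sY+\sigma Z)\neq0\quad\text{for almost every }(r,s,\sigma)\in\mathbb R^2\times(0,\infty).$$

*Moreover, $\Phi_\phi(\xi)\ne0$ for some bounded, centered, regular $\xi$.*

**Remark 3.4.** When $q=0$ and the gradients have mean $\mu$, the mean step of (2) is $(\mathbb EA(m)+\mathbb EB(g))\mu$. Apart from the exceptional polynomials, this describes all the adaptivity that an unbiased single-buffer rule can have. Part (c) shows that bias does not require unusual noise. If it occurs at all, it occurs arbitrarily near the standard Gaussian and arbitrarily near every bounded centered law.

**Corollary 3.5** (Bounded rules). *If $\phi$ is bounded, and is continuous and nonzero at some point $(\mu,\mu)$, then Theorem 3.3(c) applies to it for every $\beta\in(0,1)$.*

**Remark 3.6.** This covers SIGNUM, Lion and Muon. It also covers AdamS and Lova for all $\beta_2\in(0,1)$ and $\epsilon\ge0$. The bound $|\phi|\le\beta_2^{-1/2}$, which removes $1/\epsilon$ from the analysis of Lova, thus forces a bias when $\beta$ is constant.

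### 3.2 ALGORITHM

Setting $\epsilon=0$ makes the usual rules *scale-invariant*: $\phi(\lambda m,\lambda g)=\phi(m,g)$ for all $\lambda>0$. In polar coordinates, one sees that such a rule lies in $\mathcal L^p$ exactly when its step has a finite $p$-th moment under standard Gaussian noise.

**Theorem 3.7** (Block-size threshold). *Let $\beta\in(0,1)$ and $1\le p<\infty$. There is an unbiased, scale-invariant, non-telescoping rule in $\mathcal L^p$ if and only if $p<d$.*

A finite mean therefore needs two coordinates, and a finite variance needs three. Equation (2) shows how to use them. We split the momentum into $\beta m_{t-1}$ and $\alpha g_t$, and divide these by $\|g_t\|$ and $\|m_{t-1}\|$ respectively. We call the result *Crona* (crossed normalization). A superscript $j$ denotes a block.

> **Algorithm 1** Crona
>
> **Input:** learning rates $\{\eta_t\}$, initial point $\theta_0$, $\beta\in(0,1)$, blocks of at least two coordinates
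>
> **Initialize:** $m_0\leftarrow0$
>
> **for** $t=1$ to $T$ **do**
>
> $\quad g_t\leftarrow$ stochastic gradient at $\theta_{t-1}$
>
> $\quad u_t^j\leftarrow \beta\, m_{t-1}^j/\|g_t^j\|+\alpha\, g_t^j/\|m_{t-1}^j\|$ for each block $j$, with $x/0:=0$
>
> $\quad m_t\leftarrow\beta m_{t-1}+\alpha g_t$
>
> $\quad\theta_t\leftarrow\theta_{t-1}-\eta_tu_t$
>
> **end for**

On a block with stationary gradients, the gain is $\beta\,\mathbb E\|g\|^{-1}+\alpha\,\mathbb E\|m\|^{-1}$. By Jensen's inequality, it is at least the gain $(\mathbb E\|g\|^2)^{-1/2}$ given by an exact second moment. The steps are unbounded, as Corollary 3.5 requires.

## 4 CONVERGENCE ANALYSIS

We first connect the mean step to the iterates. Let $g_t=\nabla f(\theta_{t-1})+\xi_t$, and let the learning rates be deterministic and positive, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. We measure progress by

$$\mathcal E_T=\frac{\sum_{t\le T}\eta_t\,\mathbb E\|\nabla f(\theta_{t-1})\|^2}{\sum_{t\le T}\eta_t}.$$

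**Theorem 4.1** (Error floor and convergence). *Suppose Assumptions 3.1 and 3.2 hold.*

*(a) Let $\Phi_\phi(\xi)\ne0$ and $f(\theta)=\sqrt{1+\|\theta\|^2}$. Then $\liminf_T\mathcal E_T\ge c$, where $c>0$ depends on neither $\theta_0$ nor the learning rates.*

*(b) Let $\phi$ have the form (2) with $q=0$, and let $A(m)+B(g)$ have positive definite symmetric part almost everywhere. If the first step is integrable, then $\mathcal E_T\to0$ for every lower-bounded $f$ with bounded, Lipschitz gradient.*

Thus the form (2) is necessary for convergence under all regular noise. By the last sentence of Theorem 3.3(c), each biased rule fails on a problem that also satisfies the smoothness, variance and bounded-gradient assumptions of Anonymous (2027). Their condition $\beta\to1$ cannot be replaced by a constant momentum factor.

**Corollary 4.2** (Coordinate-wise setting). *Let $d=1$, let $\phi\in\mathcal L^1$ be scale-invariant, and let $f(\theta)=\sqrt{1+\theta^2}$. There is a bounded, centered, regular noise such that every nonincreasing schedule as above has $\liminf_T\mathcal E_T>0$ from some initial point.*

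For Crona we obtain a finite-time bound, and the noise may now depend on the parameters.

**Assumption 4.3** (Block-wise oracle). We have $g_t=g(\theta_{t-1},\omega_t)$ with i.i.d. $\omega_t$ and $\mathbb Eg(\theta,\omega)=\nabla f(\theta)$. There are $p\in(1,2]$, $K\ge1$ and constants $G_j>0$, $L_{ji}\ge0$ such that, for all arguments,

$$\|g^j(\theta,\omega)\|\le G_j,\qquad \|g^j(\theta,\omega)-g^j(\vartheta,\omega)\|\le\sum_iL_{ji}\|\theta^i-\vartheta^i\|,$$

$$\mathbb E\|g^j(\theta,\omega)-x\|^{-p}\le(K/G_j)^p.$$

**Theorem 4.4** (Nonconvex setting). *Under Assumption 4.3, let $\Delta=f(\theta_0)-\inf f<\infty$, $L_j=\sum_iL_{ji}$, $G=\sum_jG_j$ and $R=\sum_jG_j^{2-p}L_j^{p-1}$. For every $\beta\in(0,1)$ and every constant learning rate $\eta>0$, Crona satisfies*

$$\frac1T\sum_{t=1}^T\sum_j\frac{\mathbb E\|\nabla_jf(\theta_{t-1})\|^2}{G_j}\le\frac{\Delta}{\eta T}+\frac{8K^{2p-1}R}{1-\beta}\,\eta^{p-1}+\frac{KG}{(1-\beta)T}.$$

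**Remark 4.5.** Suppose each block has $k$ coordinates and $g^j$ has density at most $\varrho G_j^{-k}$. Splitting the expectation at distance $G_j$ from $x$ verifies the last condition of Assumption 4.3 for $p<k$, with $K^p=1+\varrho|\mathbb S^{k-1}|/(k-p)$. Take $\eta=T^{-1/2}$.

- For $k\ge3$, the choice $p=2$ gives $\mathcal O(T^{-1/2})$.
- For $k=2$, the choice $p=2-1/\ln T$ gives $\mathcal O(T^{-1/2}\ln^{3/2}T)$.

Each block is measured against its own scale $G_j$, and no ratio between the scales of different blocks appears. For comparison, the bound for Lova is $\mathcal O(T^{-1/4}\ln T)$ with $\beta\to1$. That bound needs neither a density nor Lipschitz sample gradients. These extra assumptions do not rescue coordinate-wise rules, since independent copies of the problem in Corollary 4.2 satisfy them.

## 5 CONCLUSION

We classified the unbiased single-buffer rules with constant momentum under regular i.i.d. noise. Among integrable time-invariant rules, coordinate-wise updates, scale invariance and convergence under all such noise are incompatible. Pairing coordinates removes the obstruction. The results do not cover time-varying rules, nonlinear buffers or steps with infinite mean. The guarantee for Crona excludes noise with atoms, and we have not tested it in training.

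## A APPENDIX

The classification has three steps. Adding Gaussian noise replaces the rule by an entire function. Lemma A.1 classifies its Taylor components, and Lemma A.2 removes the smoothing.

**Densities.** If $\xi$ is regular and $Y$ is independent of it and has all moments, then $\xi+Y$ is regular with constants $C_N\mathbb E(1+\|Y\|)^N$. This follows from $1+\|x\|\le(1+\|x-y\|)(1+\|y\|)$. Hence the stationary pair of a regular law is regular, and for every $N$ there is a $C$ such that

$$\mathbb E\|\chi(m,g)\|\le C\|\chi\|_{1,N}\quad\text{for all }\chi. \tag{3}$$

Convergence in $\mathcal L^p$ means convergence in one of the norms $\|\cdot\|_{p,N}$. Compactly supported Lipschitz functions are dense in each norm, and $\mathcal L^p\subset\mathcal L^1$.

**Conventions.** In Lemmas A.1–A.3 and the proofs of Theorems 3.3 and 3.7, we treat one output component at a time. We also divide the buffer by $\alpha$, so that $m^+=\beta m+g$. Write $\delta h=h(m^+)-h(m)$, and call $a(m)\cdot g+b(g)\cdot m+\delta h$ a *standard* function. With $c_k=1/(1-\beta^k)=1+e_k$, direct calculation gives

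$$c_ic_j=c_{i+j}(1+e_i+e_j),\qquad e_ie_j=e_{i+j}(1+e_i+e_j). \tag{4}$$

**Lemma A.1.** *Let $\psi$ be a homogeneous polynomial of degree $n\ge1$ with $\Phi_\psi(X)=0$ for all bounded centered $X$. Put $h=-c_n\psi(\cdot,0)$. If $n\ge9$, or if $d=1$ and $n\notin\{5,7\}$, then every monomial of $\psi-\delta h$ has degree one in $m$ or degree one in $g$. If $d=1$ and $n\in\{5,7\}$, then $q_n$ is unbiased, and the same conclusion holds after subtracting a multiple of $q_n$.*

*Proof.* Since $m^+$ and $m$ have the same law, we may replace $\psi$ by $\psi-\delta h$. Then $\psi(m,0)=0$. This settles $n=1$, so let $n\ge2$.

*Step 1: the cumulants are free variables.* The moments of orders $2,\dots,n$ of bounded centered laws form a convex set containing zero. If it had empty interior, some nonzero polynomial $\sum_{k=2}^n\pi_k$, with $\pi_k$ homogeneous of degree $k$, would have mean zero under all these laws. Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta^k>0$ for $k\ge2$. Taking $X=s\zeta x$ gives $\sum_ks^k\,\mathbb E\zeta^k\,\pi_k(x)=0$ for all $s$ and $x$, a contradiction. Moments and cumulants are polynomial functions of each other, so the attainable cumulants also have nonempty interior.

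Write $\ln\mathbb Ee^{w\cdot X}=\sum_{k\ge2}\kappa_k(w)$, with $\kappa_k$ homogeneous of degree $k$. The corresponding series for the buffer is $\sum_kc_k\kappa_k(w)$. By independence and Taylor's formula,

$$0=\Phi_\psi(X)=\Big[\exp\Big(\sum_{k=2}^n\big(c_k\kappa_k(\nabla_m)+\kappa_k(\nabla_g)\big)\Big)\psi\Big](0).$$

The right side is a polynomial in the coefficients of the $\kappa_k$. It therefore vanishes for arbitrary homogeneous polynomials $\kappa_2,\dots,\kappa_n$.

*Step 2: equations indexed by partitions.* Fix $z_1,\dots,z_n\in\mathbb R^d$. For $S\subseteq[n]$, define the number

$$x(S)=\prod_{i\in S}(z_i\cdot\nabla_m)\prod_{i\notin S}(z_i\cdot\nabla_g)\,\psi .$$

Since the $z_i$ are arbitrary, it suffices to show that $x(S)=0$ whenever $|S|\notin\{1,n-1\}$.

Let $S_1,\dots,S_r$ partition $[n]$ into sets of size at least two. Substitute $\sum_k\kappa_k(w)=\sum_lt_l\prod_{i\in S_l}(z_i\cdot w)$ in Step 1. The coefficient of $t_1\cdots t_r$ gives

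$$\sum_{I\subseteq[r]}\Big(\prod_{l\in I}c_{|S_l|}\Big)\,x\Big(\bigcup_{l\in I}S_l\Big)=0 .$$

We know that $x([n])=0$, so $r=1$ gives $x(\emptyset)=0$. For $2\le|S|\le n-2$, put $y(S)=c_{|S|}x(S)$. The case $r=2$ gives

$$y(S^c)=-y(S). \tag{5}$$

For three parts $S,U,V$ of sizes $i,j,k$, equations (4) and (5) turn the case $r=3$ into

$$(e_j+e_k)y(S)+(e_i+e_k)y(U)+(e_i+e_j)y(V)=0.$$

Using (5) once more, for disjoint $S,U$ with $i,j\ge2$ and $k=n-i-j\ge2$,

$$(e_i+e_j)\,y(S\cup U)=(e_j+e_k)\,y(S)+(e_i+e_k)\,y(U). \tag{6}$$

All coefficients in (6) are positive.

*Step 3: $n\ge9$.* Let $S,U,V$ be disjoint pairs. Apply (6) to $S,U$ and then to $S\cup U,V$:

$$2e_2(e_2+e_4)\,y(S\cup U\cup V)=\lambda\,\big(y(S)+y(U)\big)+\lambda'\,y(V).$$

By (4), the coefficients are

$$\lambda=(e_2+e_{n-6})(e_2+e_{n-4})=e_2^2+2e_2e_{n-6}-e_{n-4},$$

$$\lambda'=2e_2(e_4+e_{n-6})=e_2^2+2e_2e_{n-6}-e_4 .$$

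They differ because $n\ne8$. Exchanging $U$ and $V$ shows that $y(U)=y(V)$. Any two pairs are disjoint from a common third pair, so $y$ takes a single value $y_2$ on pairs.

By (6), $y$ takes a single value on sets of size six, and this value is a positive multiple of $y_2$. Applying (6) to disjoint triples $S,U$ now gives $y(S)+y(U)=\nu y_2$ for a fixed $\nu>0$. Every triple belongs to a family of three disjoint triples, so $y=\nu y_2/2$ on all triples.

Adding pairs one at a time in (6) shows that every $y(S)$ is a positive multiple of $y_2$. Equation (5) then forces $y_2=0$, and hence $y=0$.

*Step 4: $d=1$ and $n\le8$.* Take $z_i=1$, so that $y(S)=y_{|S|}$. Nothing remains to prove for $n=2,3$.

- For $n=4$, (5) gives $y_2=0$.
- For $n=6$, (5) gives $y_3=0$ and $y_4=-y_2$, while (6) makes $y_4$ a positive multiple of $y_2$. Hence $y=0$.
- For $n=8$, (5) and (6) give in turn $y_4=0$, $y_2=0$, $y_6=0$, $y_3=0$ and $y_5=0$.
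- For $n=5,7$, the two equations determine every $y_i$ from $y_2$.

It remains to check that $q_5$ and $q_7$, which have $y_2\ne0$, are unbiased. Let $k_i$ be the ordinary cumulants of the noise. A centered variable has fourth moment $k_4+3k_2^2$ and fifth moment $k_5+10k_2k_3$, and the buffer has cumulants $c_ik_i$. By (4),

$$\mathbb Er_{23}=0,\qquad \mathbb Er_{25}=-10(e_2+e_3)k_2^2k_3,\qquad \mathbb Er_{34}=-6e_2k_2^2k_3 .$$

Thus $\mathbb Eq_5=\mathbb Eq_7=0$. ∎

**Lemma A.2.** *Let $\psi_\sigma\to\phi$ in $\mathcal L^p$ as $\sigma\to0$. Suppose each $\psi_\sigma$ is a polynomial of degree at most eight plus a standard function with smooth $a_\sigma,b_\sigma,h_\sigma$ of polynomial growth. Then $\phi$ is almost everywhere a polynomial of degree at most eight plus a standard function with $a,b,h\in\mathcal L^p$.*

*Proof.* We first recover $h$. Fix a smooth, compactly supported probability density $\rho$ on $\mathbb R^d$, and let

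$$(J\psi)(z)=\int\psi(m,z-\beta m)\rho(m)\,dm .$$

By Jensen's inequality, $J$ preserves convergence in $\mathcal L^p$.

Let $D_y$ denote the forward difference with increment $y$. Two differences in $g$ annihilate $a_\sigma(m)\cdot g$ and $h_\sigma(m)$. Two in $m$ annihilate $b_\sigma(g)\cdot m$, and nine in total annihilate the polynomial. Hence

$$D_y^9h_\sigma=J\big[(D^{m}_{y/\beta})^2(D^{g}_y)^7\psi_\sigma\big].$$

Integrate against $\rho(y)$. The left side becomes $h_\sigma*\tau-h_\sigma$ for a fixed $\tau\in C_c^\infty$, and the right side converges in $\mathcal L^p$.

The same argument applies to derivatives. For a multi-index $\gamma=\gamma'+\gamma''$ with $|\gamma'|=2$ and $|\gamma''|=7$, it gives

$$\partial^\gamma(h_\sigma*\tau)(z)=\beta^{-2}\iint\partial_m^{\gamma'}\partial_g^{\gamma''}\psi_\sigma(m,g)\;\rho(m)\,\tau(z-\beta m-g)\,dm\,dg .$$

Integrate by parts. The resulting test function is bounded uniformly in $z$, and its support has fixed volume and lies within distance $\mathcal O(1+\|z\|)$ of the origin. So these ninth derivatives converge uniformly after division by a fixed power of $1+\|z\|$.

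Let $\pi_\sigma$ be the Taylor polynomial of $h_\sigma*\tau$ of degree eight at zero. By Taylor's formula, $h_\sigma*\tau-\pi_\sigma$ converges in the same weighted uniform sense, and hence in $\mathcal L^p$. Therefore $h_\sigma-\pi_\sigma$ converges to some $h\in\mathcal L^p$, and

$$\chi_\sigma:=\psi_\sigma-\delta(h_\sigma-\pi_\sigma)\ \longrightarrow\ \chi:=\phi-\delta h\quad\text{in }\mathcal L^p.$$

Each $\chi_\sigma$ equals $a_\sigma(m)\cdot g+b_\sigma(g)\cdot m$ plus a polynomial of degree at most eight.

To recover $a$ and $b$, define

$$\Pi_g\chi=g\cdot\mathbb E[Z\chi(m,Z)],\qquad \Pi_m\chi=m\cdot\mathbb E[Z\chi(Z,g)].$$

Both maps preserve convergence in $\mathcal L^p$ and do not raise polynomial degrees. The operator $(I-\Pi_m)(I-\Pi_g)$ annihilates $a_\sigma(m)\cdot g$ and $b_\sigma(g)\cdot m$. Thus $q=(I-\Pi_m)(I-\Pi_g)\chi$ is a limit of polynomials of degree at most eight, and so is one itself. The identity $\chi=\Pi_g\chi+\Pi_m(I-\Pi_g)\chi+q$ gives the required form. ∎

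**Lemma A.3.** *If a standard function with $a,b,h\in\mathcal L^1$ equals a polynomial almost everywhere, then so do $a$, $b$ and $h$.*

*Proof.* Take two distributional derivatives in $m$ and two in $g$. All fourth derivatives of $h$ are then polynomials, so $h$ is one. Hence $a(m)\cdot g+b(g)\cdot m$ is a polynomial. Multiplying by $g$ and averaging over $g=Z$ shows that $a$ plus a linear function is a polynomial. The argument for $b$ is symmetric. ∎

**Lemma A.4.** *In the setting of Theorem 4.1, let $f$ and $V$ have bounded, Lipschitz gradients. Then $\bar\phi(\mu)=\Phi_\phi(\mu+\xi)$ is continuous, and as $t\to\infty$,*

$$\mathbb E[V(\theta_t)-V(\theta_{t-1})]=-\eta_t\Big(\mathbb E\big\langle\nabla V(\theta_{t-1}),\bar\phi(\nabla f(\theta_{t-1}))\big\rangle+o(1)\Big).$$

*Proof.* Let $t\ge2$. The buffer $m_{t-1}$ is $\alpha\xi_{t-1}$ plus an independent vector whose moments are bounded uniformly in $t$. Given the past, $g_t$ is a bounded translate of $\xi_t$. Hence (3) holds for $(m_{t-1},g_t)$, uniformly in $t$ and $\theta_0$. It also holds for the stationary pairs of $\mu+\xi$, uniformly over bounded $\mu$.

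Approximating $\phi$ by bounded Lipschitz functions in (3) shows that $\bar\phi$ is continuous and that the steps $u_t=\phi(m_{t-1},g_t)$, $t\ge2$, are uniformly integrable. The first-order Taylor remainder of $V$ is at most $C\eta_t\|u_t\|\min(1,\eta_t\|u_t\|)$, so its mean is $o(\eta_t)$. It remains to show that

$$\mathbb E\big\langle\nabla V(\theta_{t-1}),\ \phi(m_{t-1},g_t)-\bar\phi(\nabla f(\theta_{t-1}))\big\rangle\to0 . \tag{7}$$

By (3), we may replace $\phi$ in this expression by a bounded Lipschitz function at an arbitrarily small cost, leaving the trajectory unchanged.

Fix $n\ge2$ and put $\mu=\nabla f(\theta_{t-n})$. Since $\eta_t\to0$, we have $\mathbb E\|\theta_s-\theta_{t-n}\|\to0$ for $t-n\le s<t$. Thus $(m_{t-1},g_t)$ is within $\mathcal O(\beta^n)+o(1)$, in mean, of

$$\Big(\mu+\alpha\sum_{j=1}^{n-1}\beta^{j-1}\xi_{t-j},\ \ \mu+\xi_t\Big).$$

These noises are independent of $\theta_{t-n}$. Given $\theta_{t-n}$, the mean of $\phi$ at this pair is therefore $\bar\phi(\mu)+\mathcal O(\beta^n)$. Replacing $\theta_{t-1}$ by $\theta_{t-n}$ elsewhere in (7) costs $o(1)$. Let $t\to\infty$ and then $n\to\infty$. ∎

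***Proof of Theorem 3.3.*** Under centered regular noise, $m$ and $g$ are independent and centered, and $m^+$ has the law of $m$. All terms of (2) are integrable by (3), so (2) is unbiased.

For the converse, we use only the condition

$$\Phi_\phi(X+\sigma Z)=0\quad\text{for all bounded centered }X\text{ and all }\sigma>0. \tag{8}$$

The stationary pair of $\sigma Z$ is a nondegenerate Gaussian on $\mathbb R^{2d}$. Let $\psi_\sigma$ be the convolution of $\phi$ with its density. By differentiation under the integral, $\psi_\sigma(x)$ is holomorphic in $x\in\mathbb C^{2d}$ and in $\sigma$ with $|\arg\sigma|<\pi/4$. For real arguments, it and its derivatives grow polynomially in $x$. Also $\psi_\sigma\to\phi$ in $\mathcal L^p$ as $\sigma\to0$. Because the buffer is linear in the gradients,

$$\Phi_\phi(X+\sigma Z)=\Phi_{\psi_\sigma}(X). \tag{9}$$

Replace $X$ by $sX$ and expand in powers of $s$. By (8), each homogeneous Taylor component of $\psi_\sigma$ has mean zero under all bounded centered laws.

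Let $\psi$ be $\psi_\sigma$ minus its Taylor polynomial of degree eight, and put

$$h_\sigma(m)=-\sum_{j\ge0}\psi(\beta^jm,0).$$

This function is entire, and it and its gradient grow polynomially on $\mathbb R^d$. Its component of degree $n$ is the polynomial $h$ that Lemma A.1 assigns to the component of $\psi$ of degree $n$. Applying that lemma to every component shows that $\chi=\psi-\delta h_\sigma$ satisfies

$$\chi(m,g)=\nabla_g\chi(m,0)\cdot g+\nabla_m\chi(0,g)\cdot m .$$

Lemma A.2 now yields (2).

The polynomial $q$ in (2) satisfies (8), since the other terms do. Letting $\sigma\to0$ gives $\Phi_q(X)=0$ for all bounded centered $X$. By Step 1 of Lemma A.1, this is a polynomial identity in the moments, so $q$ is unbiased. This proves (a).

For (b), note that $q(0)=0$ and apply Lemma A.1 to each homogeneous component of $q$. For uniqueness, suppose $\lambda_5q_5+\lambda_7q_7$ is standard. By Lemma A.3, $a$, $b$ and $h$ are polynomials. Setting $g=0$ shows that $h$ has no terms of degree five or seven. In these degrees, only monomials of degree one in $m$ or in $g$ remain, so $\lambda_5=\lambda_7=0$.

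For (c), condition (8) must fail for some $X$ and $\sigma_0$. By (9), the function $\Phi_\phi(rX+sY+\sigma Z)$ is real-analytic on $\mathbb R^2\times(0,\infty)$. It is nonzero at $(1,0,\sigma_0)$, so its zero set is null.

Finally, condition $Z$ on a ball about the origin whose radius tends to infinity. The resulting noises $X+\sigma_0Z$ are bounded, centered and regular, and they satisfy (3) with a common constant. Their stationary pairs converge weakly to the original one. Lipschitz approximation shows that the mean steps converge, so they are eventually nonzero. ∎

***Proof of Corollary 3.5.*** Suppose $\phi$ is unbiased. Let $X_k=\mu(1-k\zeta_k)$, where $\zeta_k$ is Bernoulli with mean $1/k$. This noise is bounded and centered. With probability tending to one, the latest $\lceil\sqrt k\,\rceil$ samples all equal $\mu$. The older samples contribute $\mathcal O(k\beta^{\sqrt k})$ to the buffer. So the stationary pair tends to $(\mu,\mu)$ in probability.

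The smoothed rule $\psi_\sigma$ is bounded and continuous, so (9) gives $\psi_\sigma(\mu,\mu)=0$. Letting $\sigma\to0$ yields $\phi(\mu,\mu)=0$, a contradiction. ∎

***Proof of Theorem 3.7.*** If $p<d$, the rule $m/\|g\|$ is scale-invariant, belongs to $\mathcal L^p$, and has the form (2). Its mean step is nonzero under regular gradients with nonzero mean, so it is not telescoping.

Now let $p\ge d$, and let $\phi\in\mathcal L^p$ be unbiased and scale-invariant. Write it as a standard function plus a polynomial. Applying Lemma A.3 to the identity $\phi(2m,2g)-\phi(m,g)=0$ shows that

$$2a(2m)-a(m),\qquad 2b(2g)-b(g),\qquad h(2m)-h(m)$$

are polynomials. On homogeneous polynomials of degree $k$, these three operations multiply by $2^{k+1}-1$, $2^{k+1}-1$ and $2^k-1$. We can therefore subtract polynomials from $a,b,h$ so that the first two expressions vanish and the third is constant.

The standard part is now invariant under doubling. So is the remaining polynomial, which must then be constant. It is zero because $\phi$ is unbiased.

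Let $\Omega=\{1<\|m\|\le2\}$. The relation $a(m/2)=2a(m)$ gives

$$\int_{2^{-k}\Omega}\|a\|^p=2^{k(p-d)}\int_\Omega\|a\|^p .$$

The left sides are summable over $k\ge0$, because $a\in\mathcal L^p$. Since $p\ge d$, this forces $a=0$ almost everywhere. Likewise $b=0$, so $\phi=\delta h$. ∎

***Proof of Theorem 4.1.*** (a) Put $v=\bar\phi(0)\ne0$ and $V(\theta)=\langle v,\nabla f(\theta)\rangle$. This function is bounded and has a bounded, Lipschitz gradient. The function $w=\langle\nabla V,\bar\phi(\nabla f)\rangle$ is bounded and continuous, and $w(0)=\|v\|^2$. Outside any neighborhood of zero, $\|\nabla f\|$ is bounded away from zero. Hence, for some $C$,

$$w\ge\tfrac12\|v\|^2-C\|\nabla f\|^2 .$$

Sum Lemma A.4 over $t$. Since $V$ is bounded and $\sum_t\eta_t=\infty$, the weighted average of $\mathbb Ew(\theta_{t-1})$ tends to zero. Thus $\liminf_T\mathcal E_T\ge\|v\|^2/(2C)$.

(b) Here $\bar\phi(\mu)=\mathbb E[A(m)+B(g)]\mu$, where $(m,g)$ is the stationary pair of $\mu+\xi$. So $w(\mu)=\langle\mu,\bar\phi(\mu)\rangle$ is continuous, and it is positive for $\mu\ne0$. Sum Lemma A.4 with $V=f$. Since $f$ is bounded below and $\mathbb Ef(\theta_1)<\infty$, the weighted average of $\mathbb Ew(\nabla f(\theta_{t-1}))$ tends to zero. For every $s>0$, compactness gives a $C_s$ with $\|\mu\|^2\le s+C_sw(\mu)$ on the range of $\nabla f$. Hence $\limsup_T\mathcal E_T\le s$ for every $s>0$. ∎

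***Proof of Corollary 4.2.*** If $\phi$ is biased, apply Theorems 3.3(c) and 4.1(a). Otherwise it is telescoping, by Theorem 3.7 with $p=d=1$. Take any bounded, centered, regular noise. For $t\ge2$ the pair $(m_{t-1},g_t)$ has a density, so the step equals $h(m_t)-h(m_{t-1})$ almost surely. Summation by parts gives

$$\mathbb E|\theta_T-\theta_1|\le2\eta_2\sup_{t\ge1}\mathbb E|h(m_t)| .$$

By the density bounds in Lemma A.4, the right side is bounded independently of $\theta_0$. The first step is also bounded, since $\phi(0,\cdot)$ takes at most three values. For large $\theta_0$, Markov's inequality gives $\mathbb P(|\theta_t|\ge1)\ge1/2$ for all $t$. Therefore $\mathcal E_T\ge1/4$. ∎

***Proof of Theorem 4.4.*** Both $\|m_t^j\|$ and $\|\nabla_jf\|$ are at most $G_j$. For $t\ge2$ we have $\|m_{t-1}^j\|=\alpha\|g_{t-1}^j-x\|$, where $x=-\beta m_{t-2}^j/\alpha$ is determined before $\omega_{t-1}$ is drawn. Assumption 4.3 therefore gives

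$$(\mathbb E\|u_t^j\|^p)^{1/p}\le\beta K+K\le2K .$$

This also holds for $u_1=0$. Put $\ell_j=\eta\sum_iL_{ji}\|u_t^i\|$, so that $(\mathbb E\ell_j^p)^{1/p}\le2K\eta L_j$. Along step $t$, the block gradient $\nabla_jf$ changes by at most

$$\min(\ell_j,2G_j)\le(2G_j)^{2-p}\ell_j^{p-1}.$$

Integrating along the step and applying Hölder's inequality,

$$\mathbb Ef(\theta_t)\le\mathbb Ef(\theta_{t-1})-\eta\,\mathbb E\langle\nabla f(\theta_{t-1}),u_t\rangle+4K^pR\,\eta^p. \tag{10}$$

Define $b_j(\theta)=\mathbb E\|g^j(\theta,\omega)\|^{-1}\in[1/G_j,K/G_j]$ and $W^j=b_j\nabla_jf$. Set

$$S_t=\sum_j\frac{\mathbb E\|\nabla_jf(\theta_{t-1})\|^2}{G_j},\qquad M_t=\mathbb E\langle W(\theta_{t-1}),m_{t-1}\rangle .$$

Conditioning on the past gives, for $t\ge2$,

$$\mathbb E\langle\nabla f(\theta_{t-1}),u_t\rangle\ge\beta M_t+\alpha S_t. \tag{11}$$

For $t=1$, the same inequality holds after subtracting $\alpha G$ from the right side, because $M_1=0$ and $S_1\le G$.

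It remains to compare $M_t$ with $S_t$. For $x,y>0$,

$$|x^{-1}-y^{-1}|\le|x-y|^{p-1}\min(x,y)^{-p}.$$

Using a common fresh sample $\omega$ at both points, we obtain $|b_j(\theta_t)-b_j(\theta_{t-1})|\le2(K/G_j)^p\ell_j^{p-1}$. Consequently,

$$\|W^j(\theta_t)-W^j(\theta_{t-1})\|\le4K^pG_j^{1-p}\ell_j^{p-1}.$$

Multiplying by $G_j$, taking expectations and summing over the blocks gives

$$\mathbb E|\langle W(\theta_t)-W(\theta_{t-1}),m_t\rangle|\le Q:=8K^{2p-1}R\,\eta^{p-1}.$$

Since $m_t=\beta m_{t-1}+\alpha g_t$ and $b_j\ge1/G_j$, it follows that $M_{t+1}\ge\beta M_t+\alpha S_t-Q$. Sum this over $t$, using $M_1=0$ and $M_{T+1}\le KG$:

$$\sum_{t=1}^TM_t\ge\sum_{t=1}^TS_t-\frac{TQ+KG}{\alpha}.$$

Combining this with (10) and (11) yields

$$\frac1T\sum_{t=1}^TS_t\le\frac{\Delta}{\eta T}+4K^pR\,\eta^{p-1}+\frac{\beta Q}{\alpha}+\frac{(\beta K+\alpha^2)G}{\alpha T}.$$

The claim follows from $4K^pR\,\eta^{p-1}\le Q$ and $\beta K+\alpha^2\le K$. ∎
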